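# Convergence of monotone schemes for second order equations with shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider degenerate parabolic equations $u_t=G(D^2u,Du,u)$ in $\mathbb R^N$ under which the graph of $u$ moves by a curvature law. The law is assumed to stay continuous at vertical tangents and to satisfy a structure condition in the height. Solutions can form shocks, and the comparison principle required by the Barles–Souganidis theorem can fail. We prove that a local, translation invariant, monotone, stable and consistent scheme still converges, if it satisfies two further conditions on steep profiles. Convergence holds almost everywhere for the data $u_0+k$, where $u_0$ is bounded and uniformly continuous and $k$ lies outside a countable set, which can be nonempty. The limit is the unique viscosity solution whose shocks obey a jump law determined by the one-dimensional waves of the scheme. The two conditions are verified for a class of explicit finite differences, for median filters, and for their Trotter–Kato products.

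## 0. Introduction

Barles and Souganidis [3] reduced the convergence of a monotone, stable and consistent scheme to a comparison principle for the limit equation, and they identified that principle as the one restriction on their method. This paper removes it for a class of second order equations

$$u_t=G(D^2u,Du,u)\quad\text{in }\mathbb R^N\times(0,T) \tag{0.1}$$

in which the speed of the graph depends on its height. One level can then overtake another and create a shock. The viscosity inequalities do not determine how the shock moves, and two monotone schemes can have different limits. We show that each scheme in a broad class nevertheless has a limit for generic data, and we identify it.

Later versions of [3] retain the comparison principle [6] or weaken monotonicity [5]. The results on shocks that we know concern first order equations. Conservative monotone schemes converge to the entropy solution [8]. For nonconservative schemes in one dimension, Hou and LeFloch [14] showed that limits solve a conservation law with a measure source. The closest work is that of Giga [10], who introduced viscosity solutions with shocks for $u_t+H(u,Du)=0$, proved comparison principles, and studied vanishing viscosity under monotonicity assumptions; see also [17]. Our test at a jump is modelled on his. We know of no earlier comparison or convergence theorem of this kind in which the shock speed depends on curvature.

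Here is a special case of the main result. Consider the forced mean curvature flow of graphs,

$$u_t=\Delta u-\frac{D^2u\,Du\cdot Du}{1+|Du|^2}+H(Du,u),\qquad |H(p,r)-H(p,s)|\le L(1+|p|)|r-s|. \tag{0.2}$$

For $N=1$ this includes Burgers-type equations with saturating diffusion, whose smooth solutions can break down [12]. Let $Z\subset\mathbb R^N$ be finite with $0\in Z$, and discretize $H$ by

$$A(\rho)u(x)=u(x)+\rho\, g\Big(U,\frac{U-u(x)\mathbf 1}{\rho}\Big),\qquad U=(u(x+\rho e))_{e\in Z}. \tag{0.3}$$

We assume that

$$\begin{gathered}A(\rho)\text{ preserves order},\qquad H(p,r)=g(r\mathbf 1,(p\cdot e)_{e\in Z}),\\ \theta g(U,P/\theta)\text{ is continuous and extends continuously to }\theta=0.\end{gathered} \tag{0.4}$$

No conservation form is required. Let $M(\rho)u(x)$ be the median of $u(x+y)-s$ over the ball $|y|^2+s^2\le 2(N+2)\rho$ in $\mathbb R^{N+1}$.

**Theorem.** *Assume* (0.2)–(0.4) *and $u_0\in BUC(\mathbb R^N)$. For every $k$ outside a countable set, $(M(\rho)A(\rho))^{\lfloor t/\rho\rfloor}(u_0+k)(x)$ converges as $\rho\to0$ for almost every $(x,t)$.*

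The proof has two parts. The first is a comparison principle for (0.1) supplemented by a jump law. As in the viscosity theory of free boundaries [16], we study the distance between two graphs. At a shock, however, the subsolution must be tested at the bottom of the jump and the supersolution at the top, and the two Hessians obtained are ordered the wrong way. We use Jensen's lemma to reach contact points where they are equal.

The second part shows that the scheme has a jump law. We need neither existence nor uniqueness of discrete shock profiles. A long monotone profile must contain a plateau, and cutting it there gives a barrier from one side or from the other. This step is related to the study of fronts for order preserving recursions [11,18]. The barriers are then used as perturbed test functions [9], much as in [4].

Our equations do not depend on $(x,t)$, and their diffusion must degenerate across steep fronts, which excludes the heat equation. The result therefore does not contain that of [3].

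Section 1 defines the solutions and proves the comparison principle. Section 2 proves convergence. Section 3 gives examples, two of which show that the restrictions in the theorem are real.

## 1. Discontinuous viscosity solutions with a jump law

Let $\Omega=\mathbb R^N\times[0,T)$ with $T<\infty$. We write $z=(x,t)$ and $J\phi=(D^2\phi,D\phi)$, with derivatives in $x$. Let $S^N$ be the space of symmetric matrices, $\mathcal J=S^N\times(\mathbb R^N\setminus\{0\})$ and $\mathcal J_0=\mathcal J\cup\{(0,0)\}$. We assume:

**(G1)** $G:\mathcal J_0\times\mathbb R\to\mathbb R$ is continuous and nondecreasing in the matrix variable.

For $Y\in S^{N+1}$, $p\ne0$ and $\theta>0$ put

$$\hat G(Y,p,\theta,r)=\theta\,G(\theta^{-1}\Pi^TY\Pi,\ p/\theta,\ r),\qquad \Pi\xi=(\xi,\,p\cdot\xi/\theta).$$

If the graph of $u$ is the zero set of $\psi(x,r,t)$ and $\psi_r<0$, then (0.1) reads $\psi_t=\hat G(D^2_{x,r}\psi,D_x\psi,-\psi_r,r)$. Let $Y'$ be the upper left $N\times N$ block of $Y$. The other assumptions are:

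**(G2)** $\hat G$ extends continuously to $\theta=0$, $p\neq0$.

**(G3)** For each $R$ there are a modulus $\omega_R$ and a constant $L_R$ such that, if $\|Y'\|,|p|,|r|,|s|\le R$,
$$|\hat G(Y,p,\theta,r)-\hat G(Y,p,\theta,s)|\le\omega_R(|r-s|)+L_R\,\theta|r-s|.$$

They hold for (0.2) under (0.4). They also hold for $u_t=b(u)|Du|\operatorname{div}(Du/|Du|)$ with $b\ge0$ continuous. The speed of a vertical piece of the graph is

$$G_\infty(X,p,r)=\hat G(X\oplus0,p,0,r)=\lim_{\theta\downarrow0}\theta\,G(X/\theta,p/\theta,r).$$

**Definition 1.1.** A bounded usc function $u$ on $\Omega$ is a *viscosity subsolution* if $\phi_t(z)\le G(J\phi(z),u(z))$ whenever $\phi$ is smooth, $u-\phi$ has a local maximum at $z$, $t>0$ and $J\phi(z)\in\mathcal J_0$. Bounded lsc supersolutions are defined symmetrically.

This treatment of vanishing gradients comes from [1]. We now add a condition at jumps. Let $\phi$ be smooth, with $\phi(z)=0$, $D\phi(z)\ne0$ and $t>0$, and let $\alpha<\beta$. The quadruple $(\phi_t(z),J\phi(z),\alpha,\beta)$ is

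- an *upper test* of $u$ if $u(z)=\beta$ and $u<\alpha$ on $\{\phi<0\}$ near $z$;
- a *lower test* of $v$ if $v(z)=\alpha$ and $v>\beta$ on $\{\phi>0\}$ near $z$.

**Definition 1.2.** A *jump law* is a pair of real functions $V^\pm$ on $\mathcal J\times\{\alpha<\beta\}$ with the following property. For each compact $\mathcal K\subset\mathcal J\times\mathbb R^2$ there is a modulus $\omega_{\mathcal K}$ such that

$$V^+(J,\alpha,\beta)\le V^-(J,\alpha+k,\beta+k)+\omega_{\mathcal K}(k) \tag{1.1}$$

for $(J,\alpha,\beta)\in\mathcal K$, $\alpha<\beta$ and $0<k\le1$.

A viscosity subsolution is *admissible* if $\tau\le V^+(J,\alpha,\beta)$ for every limit $(\tau,J,\alpha,\beta)$ of its upper tests with $J\in\mathcal J$ and $\alpha<\beta$. For supersolutions we require $\tau\ge V^-$ at limits of lower tests.

An *admissible solution* with datum $u_0$ is a function that agrees almost everywhere with an admissible subsolution $u$ and with an admissible supersolution $v$ such that $u(\cdot,0)\le u_0\le v(\cdot,0)$.

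Any continuous function $V$ on $\mathcal J\times\{\alpha\le\beta\}$ gives a jump law $V^\pm=V$. We say that $u$ and $v$ are *separated* at time $t$ if, for some $c>0$, $u(x,t)+c\le v(y,t)$ whenever $|x-y|\le c$.

**Theorem 1.1.** *Assume* (G1)–(G3). *Let $u$ be an admissible subsolution and $v$ an admissible supersolution for the same jump law. If they are separated at time $0$, they are separated at every $t<T$.*

We first prove two facts about a viscosity subsolution $u$ with $|u|\le R$. Their analogues hold for supersolutions.

**Lemma 1.2.** *For each $\varrho>0$ there is $t_\varrho>0$ such that $u(x,t)\le\max_{|y-x|\le\varrho}u(y,s)+\varrho$ whenever $0\le s\le t\le s+t_\varrho$.*

**Proof.** Let $c$ be the maximum on the right, and put $\phi(y,t)=c+2R\varrho^{-4}|y-x|^4+C(t-s)$. On $\bar B(x,\varrho)$ the jets of $\phi$ form a compact subset of $\mathcal J_0$. Choose $C$ larger than $|G|$ on these jets for $|r|\le R$. Then $u-\phi-\varepsilon/(T-t)$ has no interior maximum in $\bar B(x,\varrho)\times[s,T)$, and it is negative on the parabolic boundary. Hence $u\le\phi$, and we take $t_\varrho=\varrho/C$. □

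**Lemma 1.3.** *Let $\phi$ be smooth, with $\phi(z)=0$, $D\phi(z)\ne0$ and $t>0$. If $u\le u(z)-c\sqrt{-\phi}$ on $\{\phi<0\}$ near $z$ for some $c>0$, then $\phi_t(z)\le G_\infty(J\phi(z),u(z))$.*

**Proof.** Maximize $u-n(\phi+|\cdot-z|^4)$ over the part of a small closed ball about $z$ where $\phi\ge-(c/2n)^2$. The maximum is at least $u(z)$, and $-n\phi\le c^2/4n$ on this set. So the maximum points satisfy $z_n\to z$ and $u(z_n)\to u(z)$. Where $\phi=-(c/2n)^2$, the function is at most $u(z)-c^2/4n$. Thus $z_n$ is interior for large $n$. Divide the viscosity inequality at $z_n$ by $n$ and use (G2). □

We also use two results from [7, Theorem A.2 and Lemma A.3]. A locally semiconcave function $f$ has a second order expansion almost everywhere (Alexandrov). If $f$ has a local minimum at $\hat z$ and $\mathcal N$ is a null set, there are points $z_j\to\hat z$ outside $\mathcal N$ and vectors $\zeta_j\to0$ such that $f+|z-\hat z|^4+\zeta_j\cdot z$ has a local minimum at $z_j$ (Jensen).

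**Proof of Theorem 1.1.** *Step 1: the distance between the graphs.* Let $R\ge12$ bound $|u|$ and $|v|$, and write $\omega=\omega_R$, $L=L_R$. It suffices to treat $t\le T_0=1/(16L+4)$, since the argument can be repeated.

Let $c$ be the constant of separation at time $0$. Choose $\mu,\varepsilon_0,\kappa,k\in(0,1)$, in this order, so that

$$\mu\le c^4/8,\qquad \omega(\varepsilon_0)<\mu,\qquad 3\sqrt{\kappa\mu}\le\min(\varepsilon_0,c),\qquad k\le\sqrt{\kappa\mu},\qquad \omega_{\mathcal K}(k)<\mu,$$

where $\mathcal K=\{\|X\|\le12,\ 4(\mu/8)^{3/4}\le|p|\le4,\ |\alpha|,|\beta|\le R+1\}$. Put $\delta=(4L+1)\mu$ and

$$d(t,s)=\inf_{x,y}\Big\{\frac{|x-y|^4}{8}+\frac{[(v(y,s)-k-u(x,t))^+]^2}{2\kappa}\Big\}.$$

Then $d(0,0)\ge\mu$. We claim that $d(t,t)+\delta t\ge\mu$ for $t\le T_0$. This gives $d(t,t)\ge3\mu/4$, hence $u(x,t)+k<v(y,t)$ for $|x-y|^4\le\mu$, as required.

Suppose instead that $d(t,t)+\delta t<\mu'$ for some $t\le T_0$, where $3\mu/4<\mu'<\mu$. Let $t_*$ be the infimum of such times. By Lemma 1.2,

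$$d(t,s)\ge\min(d(t_0,t_0),\mu)-o(1)\quad\text{as }t,s\downarrow t_0, \tag{1.2}$$

uniformly in $t_0$. So $t_*>0$, and $d(t,t)\ge\mu/2$ for $t<t_*$. By (1.2) again, there is $T_1\in(t_*,T)$ such that $d(t,s)\ge\mu/4$ whenever $t,s\le T_1$ and $|t-s|$ is small. Fix $t_1<T_2<T_1$ and $\varepsilon>0$ such that

$$d(t_1,t_1)+\chi(t_1)<\mu',\qquad \chi(t)=\delta t+\varepsilon/(T_2-t).$$

*Step 2: regularization.* Let $\Gamma(z)=|x|^4+\Lambda t^2$ and

$$a(z,\lambda)=\min_w\Big\{\Gamma(z-w)+\frac{[(\lambda-u(w))^+]^2}{\kappa}\Big\},$$
$$b(z,\lambda)=\min_{w'}\Big\{\Gamma(z-w')+\frac{[(v(w')-k-\lambda)^+]^2}{\kappa}\Big\},$$

where $w,w'\in\mathbb R^N\times[0,T_1]$. These functions are locally semiconcave. So is $m(z)=\min_\lambda(a+b)(z,\lambda)$, where the minimum is attained for $|\lambda|\le R+1$. For minimizers $w,w'$, denote the space components by $x_w,x_{w'}$ and the two positive parts by $\sigma,\sigma'$.

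Suppose $a+b<\mu'$ and $0\le t<T_2$. The times of $w$ and $w'$ are then within $\sqrt{\mu/\Lambda}$ of $t$. Fix $\Lambda$ large. By (1.2) with $t_0=0$, all three times lie in $(0,T_1)$. By the choice of $T_1$,

$$\mu/4\le|x-x_w|^4+|x-x_{w'}|^4+(\sigma^2+\sigma'^2)/\kappa\le\mu. \tag{1.3}$$

Outside a null set $\mathcal N$ of points $z$, all the functions $a(\cdot,\lambda)$ and $b(\cdot,\lambda)$ with $\lambda$ rational have second order expansions, and *any two of them with the same value at $z$ have the same expansion there*. Indeed, there are countably many pairs, and two expansions agree at each density point of the set where the functions coincide.

For large $n$, the function $m+\chi+n^{-1}\sqrt{1+|x|^2}$ has a minimum below $\mu'$ on $\mathbb R^N\times[0,T_2)$, necessarily at a positive time. Jensen's lemma gives $z_n\notin\mathcal N$, with $m(z_n)<\mu'$, at which $m+\chi+e_n$ has a local minimum. Here $e_n$ is smooth and its first and second derivatives at $z_n$ tend to $0$. Let $\lambda_n$ attain $m(z_n)$. Then $(z_n,\lambda_n)$ is a local minimum point of $a+b+\chi+e_n$.

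*Step 3: the jump at the contact point is not small.* Apply Jensen's lemma at $(z_n,\lambda_n)$ in all variables. This gives a sequence of points, converging to $(z_n,\lambda_n)$, at which $a$ and $b$ have second order expansions. Choose minimizers $w,w'$ at each of them.

Suppose that, for infinitely many $n$, we have $u(w)-v(w')\le\varepsilon_0$ at infinitely many of these points. A diagonal choice gives one sequence with this property along which

$$D_{x,\lambda}(a+b)\to0,\qquad D^2_{x,\lambda}(a+b)\ge-o(1)I,\qquad -a_t-b_t\ge\delta-o(1). \tag{1.4}$$

Put $p=-D_xa$ and $\theta=a_\lambda$. The definition of $a$ gives

$$|p|=4|x-x_w|^3,\qquad \theta=2\sigma/\kappa,\qquad D_x^2a\le12|x-x_w|^2I,$$

and similar relations hold for $b$. By (1.3) and (1.4), $(p,\theta)$ stays away from $0$. We claim that

$$-a_t\le\begin{cases}\hat G(-D^2_{x,\lambda}a,\,p,\,\theta,\,u(w))&\text{if }p\ne0,\\ \theta\,G(0,0,u(w))&\text{if }p=0.\end{cases} \tag{1.5}$$

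Let $P(h,\eta)$ be the second order expansion of $a(z+h,\lambda+\eta)-a(z,\lambda)$, and let $\varepsilon'>0$. There are three cases.

- If $\theta>0$ and $p\ne0$, note that $a(z+h,\lambda+\eta)\le a(z,\lambda)$ whenever $u(w)+\eta\le u(w+h)$. The zero set of $-P+\varepsilon'(|h|^2+\eta^2)$, translated to $(w,u(w))$, is therefore locally a smooth graph touching $u$ from above. Apply Definition 1.1 and let $\varepsilon'\to0$.
- If $\theta>0$ and $p=0$, use the test function $\lambda-[\kappa(a(z,\lambda)-\Gamma(z-\cdot))]^{1/2}$, whose spatial jet at $w$ vanishes.
- If $\theta=0$, then $u(w)\ge\lambda$. Since $a$ is nondecreasing in $\lambda$, the polynomial $P$ does not depend on $\eta$. Put $\phi(w+h)=-P(h,0)+\varepsilon'|h|^2$. Using $w+h$ as a competitor for $a(z+h,\lambda)$ gives $[(\lambda-u)^+]^2\ge-\kappa\phi$ near $w$, so Lemma 1.3 applies.

In the same way $b_t\ge\hat G(D^2_{x,\lambda}b,D_xb,-b_\lambda,v(w'))$, with the corresponding convention if $D_xb=0$.

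Both Hessians are bounded above, so by (1.4) both are bounded. Pass to a subsequence along which they converge, as do $p$, $\theta$, $\sigma$, $u(w)\to r$ and $v(w')\to s$. Let $Y=\lim D^2_{x,\lambda}b$, so that $\|Y'\|\le12$. If the limit $p$ is nonzero, ellipticity gives

$$\delta\le\hat G(Y,p,\theta,r)-\hat G(Y,p,\theta,s).$$

If it is zero, then $\theta>0$ and both spatial Hessians tend to $0$, so $\delta\le\theta(G(0,0,r)-G(0,0,s))$. In both cases (G3) yields

$$\delta\le\omega(|r-s|)+L\theta|r-s|.$$

If $\theta=0$, then $-k\le r-s\le\varepsilon_0$. If $\theta>0$, then $s-r=2\sigma+k\le\varepsilon_0$ and $\theta|r-s|\le4\mu$, because $2\sigma^2\le\kappa\mu$. Either way $\delta\le\omega(\varepsilon_0)+4L\mu<\delta$, which is absurd.

By semicontinuity it follows that, for all large $n$, there are minimizers $w,w'$ at $(z_n,\lambda_n)$ with $u(w)-v(w')\ge\varepsilon_0$.

*Step 4: use of the jump law.* Put $\alpha_n=v(w')-k$ and $\beta_n=u(w)$. For $\lambda\in[\alpha_n,\beta_n]$,

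$$a(z_n,\lambda)\le\Gamma(z_n-w),\qquad b(z_n,\lambda)\le\Gamma(z_n-w').$$

The right sides add up to at most $m(z_n)$. So both are equalities, and every such $\lambda$ attains $m(z_n)$.

Choose rationals $\lambda_-<\lambda_+$ in $(\alpha_n,\beta_n)$ within $1/n$ of the endpoints. Since $z_n\notin\mathcal N$, the increments of $a(\cdot,\lambda_-)$ and $a(\cdot,\lambda_+)$ at $z_n$ have the same expansion $P_a$. Likewise those of $b(\cdot,\lambda_\pm)$ have the same expansion $P_b$. Minimality gives, at $h=0$,

$$D_x(P_a+P_b)\to0,\qquad D_x^2(P_a+P_b)\ge-o(1)I,\qquad -\partial_t(P_a+P_b)\ge\delta-o(1).$$

If $u(w+h)\ge\lambda_-$, then $a(z_n+h,\lambda_-)\le a(z_n,\lambda_-)$. Hence $-P_a(h)+|h|^2/n$ gives an upper test of $u$ at $w$, with levels $(\lambda_-,\beta_n)$. Adding a nonnegative quadratic form in $x$ preserves this, so we can make its spatial Hessian equal to $D_x^2P_b+o(1)I$. Similarly, $P_b(h)-|h|^2/n$ gives a lower test of $v$ at $w'$, with levels $(\alpha_n+k,\lambda_++k)$.

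Along a subsequence these tests converge to $(\tau',J,\alpha,\beta)$ and $(\tau,J,\alpha+k,\beta+k)$. Here $\tau'-\tau\ge\delta$ and $\beta-\alpha\ge\varepsilon_0$. Also $(J,\alpha,\beta)\in\mathcal K$, by (1.3) with $\sigma=\sigma'=0$. Admissibility and (1.1) give $\delta\le\omega_{\mathcal K}(k)<\mu$, a contradiction. □

## 2. The convergence result

For small $\rho>0$, let $S(\rho)$ act on locally bounded functions on $\mathbb R^N$ and commute with translations. Given bounded data $u_0^\rho$, set

$$u^\rho(\cdot,t)=S(\rho)^{\lfloor t/\rho\rfloor}u_0^\rho. \tag{2.1}$$

For $J=(X,p)$ let $\phi_J(x)=p\cdot x+\frac12Xx\cdot x$. The first three assumptions are local forms of those in [3].

**(S1)** *Monotonicity.* $S(\rho)u(x)\le S(\rho)v(x)$ if $u\le v$ on $B(x,\ell(\rho))$, where $\ell(\rho)\to0$.

**(S2)** *Stability.* For each constant $c$, $S(\rho)^nc$ is bounded uniformly for $n\rho\le T$.

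**(S3)** *Consistency.* For $J\in\mathcal J_0$ and $r\in\mathbb R$,
$$\rho^{-1}\big(S(\rho)[r'+\phi_{J'}](0)-r'\big)\to G(J,r)\quad\text{as }(\rho,J',r')\to(0,J,r).$$

The other two concern steep functions. A *profile* is a nondecreasing function $q:\mathbb R\to\mathbb R$. We write $q_n\to q$ for convergence at all continuity points of $q$. The scheme acts on profiles by

$$Q^\rho_Jq(\xi)=S(\rho)\big[q(\xi+\phi_J/\rho)\big](0).$$

A profile is *$(\rho,\eta)$-slow* on an interval if it is locally $C^{1,1}$ there and

$$\rho/\eta\le q'\le\eta,\qquad |q''|\le\eta\,q'\min(1,q'^2/\rho). \tag{2.2}$$

In the original variables this describes a steep graph with small vertical curvature that is well resolved at the length $\rho$.

**(S4)** *Consistency on slow profiles.* For $J\in\mathcal J$, $r\in\mathbb R$ and $\varepsilon,\delta>0$ there is $\eta>0$ such that
$$q(G_\infty(J,r)-\delta)\le Q^\rho_{J'}q(0)\le q(G_\infty(J,r)+\delta)$$
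whenever $\rho$, $|J'-J|$ and $|q(0)-r|$ are less than $\eta$, and $q$ is $(\rho,\eta)$-slow on an interval about $0$ whose image contains $[q(0)-\varepsilon,q(0)+\varepsilon]$.

**(S5)** *Existence of an inner limit.* For each $J\in\mathcal J$ and each profile $q$ there is a right-continuous profile $Q_Jq$ such that $Q^{\rho_n}_{J_n}q_n\to Q_Jq$ whenever $(\rho_n,J_n,q_n)\to(0,J,q)$. Moreover, for some $R_J<\infty$, we have $Q_Jq(0)\le Q_J\tilde q(0)$ if $q\le\tilde q$ on $[-R_J,R_J]$.

The operator $Q_J$ commutes with translations and ignores changes of $q$ on null sets. By (S3) it preserves constants.

A bounded right-continuous profile is an *upper wave* of speed $\tau$ if $Q_Jq\le q(\cdot+\tau)$, and a *lower wave* if $Q_Jq\ge q(\cdot+\tau)$. For $\alpha<\beta$ define

$$\begin{aligned}V^+(J,\alpha,\beta)&=\inf\{\text{speeds of upper waves with }\alpha<q(-\infty)<\beta<q(+\infty)\},\\ V^-(J,\alpha,\beta)&=\sup\{\text{speeds of lower waves with }q(-\infty)<\alpha<q(+\infty)<\beta\}.\end{aligned} \tag{2.3}$$

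**Theorem 2.1.** *Assume* (G1)–(G3) *and* (S1)–(S5). *Then* (2.3) *is a jump law. For each $u_0\in BUC(\mathbb R^N)$ there is a countable set $E\subset\mathbb R$ such that, for $k\notin E$:*

(i) *there is an admissible solution $u$ with datum $u_0+k$, unique up to null sets;*

(ii) *for almost every $z\in\Omega$, we have $u^\rho(z_\rho)\to u(z)$ whenever $z_\rho\to z$ and $u_0^\rho\to u_0+k$ uniformly.*

*The set $E$ and the solution $u$ depend on the scheme only through $V^\pm$.*

**Remark 2.1.** Assumption (S5) asks only that a limit exist, and does not prescribe it. It cannot be omitted (Example 2), and $E$ can be nonempty (Example 3). The set $E$ is analogous to the set of levels that fatten in front propagation [2].

We first study the operator $Q_J$. In the next three statements $J$ is fixed, and we omit it from $G_\infty$ and $V^\pm$.

**Lemma 2.2.** (i) *Let $A<B$. There is an upper wave from $A$ to $B$ of any speed $\tau>\max_{[A,B]}G_\infty$, and a lower wave of any speed $\tau<\min_{[A,B]}G_\infty$. In particular,*

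$$V^+(\alpha,\beta)\le G_\infty(\beta),\qquad V^-(\alpha,\beta)\ge G_\infty(\alpha). \tag{2.4}$$

(ii) *A nonconstant upper wave $q$ of speed $\tau$ satisfies $G_\infty(q(-\infty))\le\tau$. A nonconstant lower wave satisfies $G_\infty(q(+\infty))\ge\tau$. Hence $V^\pm$ are finite.*

**Proof.** (i) Apply (S4) and (S5) to linear profiles. This gives $Q_J[r+m\xi](0)=r+m(G_\infty(r)+o(1))$ as $m\downarrow0$, locally uniformly in $r$. Let $s(\xi)=A+(B-A)/(1+e^{-\mu\xi})$. Since $|s''|\le\mu s'$,
$$s(\xi+\zeta)=s(\xi)+s'(\xi)(\zeta+o(1))\quad\text{as }\mu\to0,$$
uniformly in $\xi$ and in bounded $\zeta$. Comparison with linear profiles on $[\xi-R_J,\xi+R_J]$ gives $Q_Js=s+s'(G_\infty(s)+o(1))$ uniformly. So $s$ is the required wave for small $\mu$. For (2.4), take $A,B$ close to $\beta$, respectively to $\alpha$.

(ii) Let $\gamma=q(-\infty)$ and suppose $G_\infty(\gamma)>\tau$. By (i) there is a lower wave $s$ of speed $\tau'>\tau$ from $\gamma-\varepsilon$ to $\gamma+\varepsilon<q(+\infty)$. After a translation, $s\le q$. Applying $Q_J$ repeatedly gives $s(\cdot+n(\tau'-\tau))\le q$ for all $n$. Hence $q\ge\gamma+\varepsilon$, which is false. Lower waves are treated symmetrically. □

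**Proposition 2.3.** *Let $k>0$, and let $\omega$ bound $|G_\infty(r)-G_\infty(s)|$ for $r,s\in[\alpha-k,\beta+2k]$ with $|r-s|\le k$. Then*
$$V^+(\alpha,\beta)\le V^-(\alpha+k,\beta+k)+2\omega.$$

**Proof.** Otherwise there is $\tau$ with $V^-(\alpha+k,\beta+k)+\omega<\tau<V^+(\alpha,\beta)-\omega$. By (2.4),

$$G_\infty>\tau\ \text{ on }[\beta-k,\beta+k],\qquad G_\infty<\tau\ \text{ on }[\alpha,\alpha+2k]. \tag{2.5}$$

Put $A=\alpha+k/2$ and $B=\beta+k/2$. Profiles with values in $[A,B]$ form a complete lattice. By Tarski's fixed point theorem there is such a profile $w$ with

$$w=A\text{ on }(-\infty,0),\qquad w=Q_Jw(\cdot-\tau)\text{ on }[0,n^2),\qquad w=B\text{ on }[n^2,\infty).$$

Thus $Q_Jw(\xi-\tau)\le w(\xi)$ for $\xi\ge0$, and the reverse inequality holds for $\xi<n^2$. On some interval $I\subset[0,n^2)$ of length $n$, the oscillation of $w$ is at most $(B-A)/n$. Along a subsequence, the values of $w$ on $I$ converge to some $\gamma\in[A,B]$.

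Suppose $G_\infty(\gamma)\le\tau$. Then $\alpha<\gamma<\beta$ by (2.5). Fix $\tau'\in(\tau,V^+(\alpha,\beta))$. For small $\varepsilon$, Lemma 2.2 gives an upper wave $s$ of speed $\tau'$ from $\gamma-\varepsilon>\alpha$ to $\gamma+\varepsilon$. Centre it at the midpoint of $I$, and set

$$q=s\text{ to the left of }I,\qquad q=\min(s,w)\text{ on }I,\qquad q=w\text{ to the right of }I.$$

For large $n$ we have $q=s$ on the first third of $I$ and $q=w$ on the last third. So $q$ is a profile. At each $\xi$, it equals one of $s,w$ and lies below that same function within distance $n/3$ of $\xi$. Once $n/3>R_J+|\tau'|$, this gives $Q_Jq(\xi-\tau')\le q(\xi)$. Hence $q$ is an upper wave from $\gamma-\varepsilon$ to $B$ of speed $\tau'<V^+(\alpha,\beta)$, contrary to (2.3).

Suppose $G_\infty(\gamma)\ge\tau$. Then $\alpha+k<\gamma<\beta+k$. Use $w$ to the left of $I$, a small lower wave to its right, and their maximum on $I$. This gives a lower wave from $A<\alpha+k$ to $\gamma+\varepsilon<\beta+k$ with speed greater than $V^-(\alpha+k,\beta+k)$, again a contradiction. □

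A wave need not satisfy a strict inequality, so it cannot be inserted into the scheme directly. The next lemma replaces it by a profile that can.

**Lemma 2.4.** *Let $q$ be an upper wave of speed $\tau$, let $\gamma=q(-\infty)<B<q(+\infty)$, and let $\varepsilon,\delta,\xi_1>0$. There is a profile $w$ with values in $[\gamma,B]$, equal to $B$ near $+\infty$, such that $w(\xi_1)\le\gamma+\varepsilon$ and*

$$Q^\rho_{J'}w(\xi-\tau-\delta)\le w(\xi)\quad\text{if }\xi\ge0\text{ and }w(\xi)<B, \tag{2.6}$$

*for all small $\rho$ and all $J'$ near $J$.*

**Proof.** Translate $q$ so that $q(\xi_1+1)<\gamma+\varepsilon$, and take $L>0$ with $q(L)\ge B$. By Tarski's theorem there is a profile $w_n$ that equals $\gamma$ for $\xi<0$, equals $B$ for $\xi>L$, and on $[0,L]$ equals the truncation to $[\gamma,B]$ of

$$\sup\{Q^\rho_{J'}w_n(\xi-\tau-\delta):\ \rho<1/n,\ |J'-J|<1/n\}.$$

Each $w_n$ satisfies (2.6). By Helly's theorem a subsequence converges to a profile $w_\infty$. By (S5), $w_\infty\le Q_Jw_\infty(\cdot-\tau-\delta)$ almost everywhere on $[0,L]$.

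For large integers $j$ we have $w_\infty\le q(\cdot+j\delta)$ almost everywhere. If this holds for some $j\ge1$, it holds for $j-1$. On $[0,L]$ this follows by applying $Q_J$, and elsewhere it follows from $q\ge\gamma$ and $q(L)\ge B$. Thus $w_\infty\le q$ almost everywhere, and $w_n(\xi_1)<\gamma+\varepsilon$ for some large $n$. □

**Proof of Theorem 2.1.** Proposition 2.3 and the continuity of $G_\infty$ show that (2.3) is a jump law. Let $u^\rho_0\to u_0\in BUC(\mathbb R^N)$ uniformly, and put

$$\bar u(z)=\limsup_{\rho\to0,\ z'\to z}u^\rho(z'),\qquad \underline u(z)=\liminf_{\rho\to0,\ z'\to z}u^\rho(z').$$

These are bounded by (S1) and (S2). We show that $\bar u$ is an admissible subsolution with $\bar u(\cdot,0)\le u_0$. The statement for $\underline u$ follows on replacing $S(\rho)u$ by $-S(\rho)(-u)$.

*Step 1: the viscosity inequality.* By (S1), a smooth function can be bounded near a point by its Taylor polynomial plus or minus $o(1)|y|^2$. So (S3) extends to smooth functions, and the argument of [3, Theorem 2.1] shows that $\bar u$ is a viscosity subsolution. Given $x_0$ and $\varepsilon>0$, take $C$ and then $C'$ large. The function $u_0(x_0)+\varepsilon+C|x-x_0|^4+C't$ is then an upper barrier for the scheme on $B(x_0,2)\times[0,1/C']$, for small $\rho$. This gives the initial inequality.

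*Step 2: a barrier at a jump.* Suppose that $(\tau_0,J,\alpha,\beta)$ is a limit of upper tests of $\bar u$ and that $\tau_0>V^+(J,\alpha,\beta)$. Choose an upper wave $q$ as in (2.3), with speed $\tau<\tau_0$, and $\delta>0$ with $\tau+\delta<\tau_0$. Put $\gamma=q(-\infty)$ and fix $B\in(\beta,q(+\infty))$. By Lemma 2.2, $G_\infty(J,\gamma)\le\tau$.

Let $\eta$ be given by (S4) for $J$, the level $\gamma$, the height $1$ and $\delta$. Fix $\varepsilon<\eta/4$ with $\alpha<\gamma-3\varepsilon$. For $\nu>0$ define $P(\lambda)>0$ by

$$P-\rho/P=\nu(\lambda-\gamma+\varepsilon)\qquad(\gamma-2\varepsilon\le\lambda\le B),$$

and extend $P$ by constants. Let $f'=P(f)$ and $f(0)=\gamma$. On the displayed interval $P'(1+\rho/P^2)=\nu$. Also $P\ge\nu\varepsilon$ for $\lambda\ge\gamma$, and at $\lambda=\gamma-2\varepsilon$ we have $\nu\varepsilon\le\rho/P\le\nu\varepsilon+\rho/(\nu\varepsilon)$. So we can fix $\nu$ so small that, for all small $\rho$:

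- $f$ is $(\rho,\eta)$-slow on $\mathbb R$, and $|\tau+\delta|\sup f'<\varepsilon$;
- $f(\xi)\ge B$ for $\xi\ge\xi_1:=(B-\gamma)/(\nu\varepsilon)$;
- $f(\xi)\ge\gamma-3\varepsilon$ for $\rho\xi\ge-\nu\varepsilon^2$.

Take $w$ from Lemma 2.4 and put $W=\min(f,w)$. For small $\rho$ and $J'$ in a fixed neighbourhood $\mathcal U$ of $J$,

$$Q^\rho_{J'}W(\xi-\tau-\delta)\le W(\xi)\quad\text{whenever }\gamma-3\varepsilon\le W(\xi)<B. \tag{2.7}$$

Indeed, if $w(\xi)<f(\xi)$, then $\xi>0$ and (2.6) applies. Otherwise $W(\xi)=f(\xi)<B$, so $\xi<\xi_1$ and $f(\xi)\le w(\xi)\le\gamma+\varepsilon$. Then $|f(\xi-\tau-\delta)-\gamma|<\eta$, and (S4) applies to $f$.

*Step 3: the jump condition.* Take an upper test $(\tau',J',\alpha',\beta')$ of $\bar u$, at a point $z_0$, such that

$$\tau'>\tau+\delta,\qquad J'\in\mathcal U,\qquad \alpha'<\gamma-3\varepsilon,\qquad \gamma<\beta'<B.$$

Increase the spatial Hessian slightly and add a large multiple of $(t-t_0)^2$. We may then assume that the test function $\phi$ is a quadratic in $x$ plus a quadratic in $t$, and that $\bar u<\alpha'$ on $\{\phi\le0\}\setminus\{z_0\}$ near $z_0$.

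Choose a small closed cylinder $C$ about $z_0$ on which this holds and

$$\phi_t>\tau+\delta,\qquad J\phi\in\mathcal U,\qquad \bar u<B,\qquad |\phi|\le\nu\varepsilon^2/2.$$

Let $\Sigma$ be $C$ minus the open concentric cylinder of half the size. By compactness there is $s\in(0,\nu\varepsilon^2/2)$ such that $\bar u<\alpha'$ on $\Sigma\cap\{\phi\le2s\}$. Put $\Psi=W((\phi-s)/\rho)$. For small $\rho$ we have $\Psi\ge\gamma-3\varepsilon$ and $u^\rho<B$ on $C$, and $\Psi=B$ where $\phi\ge2s$. Hence $u^\rho\le\Psi$ on $\Sigma$.

Induction over the times $t\in\rho\mathbb N$ extends this inequality to $C$ at those times. Let $(x,t)\in C\setminus\Sigma$ and $\xi=(\phi(x,t)-s)/\rho$. If $W(\xi)=B$ there is nothing to prove. Otherwise (S1), the bound on $\phi_t$ and (2.7) give

$$u^\rho(x,t)\le S(\rho)[\Psi(\cdot,t-\rho)](x)\le Q^\rho_{J\phi(x,t)}W(\xi-\tau-\delta)\le W(\xi).$$

Near $z_0$ we have $\phi<s$, so $\Psi\le f(0)=\gamma$. Thus $\beta'=\bar u(z_0)\le\gamma$, a contradiction. So $\bar u$ is admissible.

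*Step 4: conclusion.* Let $\bar u_k,\underline u_k$ be the relaxed limits for the data $u_0^\rho=u_0+k$, and put

$$U_k^+=\inf_{k'>k}\bar u_{k'},\qquad U_k^-=\sup_{k'<k}\underline u_{k'}.$$

Since $u_0$ is uniformly continuous, Theorem 1.1 gives $\bar u_k<\underline u_{k'}$ for $k<k'$. Therefore $U_k^-\le U_k^+\le U_{k'}^-$. The open intervals with endpoints $\int_\Omega U_k^\pm e^{-|x|}\,dz$ are thus disjoint. Hence $U_k^+=U_k^-$ almost everywhere, except for $k$ in a countable set $E$.

By Theorem 1.1 again, every admissible subsolution with initial values at most $u_0+k$ lies below $U_k^+$. Every admissible supersolution with initial values at least $u_0+k$ lies above $U_k^-$. For $k\notin E$ this proves uniqueness. Applied to the relaxed limits for any data $u_0^\rho\to u_0+k$, it gives $U_k^-\le\underline u\le\bar u\le U_k^+$, which proves existence and (ii). Applied to a second scheme with the same jump law, it shows that both schemes have the same functions $U_k^\pm$. □

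## 3. Examples

The first example verifies the assumptions for a class of schemes. The second computes a jump law that depends on curvature. The third exhibits an exceptional datum.

**Example 1** (*Finite differences, curvature filters and Trotter–Kato products*). Call a scheme *regular* if it satisfies (S1) and (S3)–(S5) for some $G$ satisfying (G1) and (G2). Theorem 2.1 applies to a regular scheme as soon as (S2) and (G3) hold.

A *curvature filter* in $\mathbb R^d$ is an operator

$$F(\rho)u(x)=\sup_{D\in\mathcal D_\rho}\ \inf_{y\in D}u(x+y),$$

where $\mathcal D_\rho$ is a nonempty family of nonempty subsets of $B(0,\ell(\rho))$ and $\ell(\rho)\to0$. We require (S3) to hold with an operator $K(X,p)$ that satisfies (G1) and

$$K(\lambda X+y\otimes p+p\otimes y,\lambda p)=\lambda K(X,p)\qquad(\lambda>0,\ y\in\mathbb R^d).$$

The standard case is the median (cf. [15]). Here $\mathcal D_\rho$ consists of the subsets of the ball of radius $\sqrt{2(d+1)\rho}$ with at least half its measure, and

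$$K(X,p)=\operatorname{tr}X-Xp\cdot p/|p|^2. \tag{3.1}$$

Indeed, the median of $\phi_J$ equals, up to $o(\rho)$, the mean of $\frac12Xy\cdot y$ over the central section of the ball orthogonal to $p$, locally uniformly in $J\in\mathcal J$. For every $p$ it is $O(\rho\|X\|)$.

**Theorem 3.1.** *The following schemes are regular:*

(a) *the scheme* (0.3) *under* (0.4), *with $G=H$;*

(b) *a curvature filter in $\mathbb R^N$, with $G=K$;*

(c) *$S(\rho)u(x)=F(\rho)[(y,s)\mapsto u(y)-s](x,0)$ for a curvature filter in $\mathbb R^{N+1}$, with $G(X,p)=K(X\oplus0,(p,-1))$;*

(d) *the product $S_1(\rho)S_2(\rho)$ of regular schemes, with $G=G_1+G_2$;*

(e) *$\Phi(S_1(\rho)u,\dots,S_m(\rho)u)$, where the $S_i$ are regular and $\Phi\in C^1$ is nondecreasing with $\Phi(r\mathbf 1)=r$. In this case $G=\sum_i\partial_i\Phi(r\mathbf 1)G_i$.*

**Proof.** Conditions (S1) and (S3) follow directly in each case. For (S4), note that a slow profile satisfies

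$$q(\zeta)=q(0)+q'(0)(\zeta+o(1))\quad\text{as }\eta\to0,\text{ for bounded }\zeta. \tag{3.2}$$

(a) Let $g_\infty$ be the value of $\theta g(U,P/\theta)$ at $\theta=0$. Then (S5) holds with $Q_Jq(\xi)=q(\xi)+g_\infty(U,U-q(\xi)\mathbf 1)$ almost everywhere, where $U_e=q(\xi+p\cdot e)$. For slow $q$, put $\theta=\rho/q'(0)\le\eta$. By (3.2),
$$Q^\rho_{J'}q(0)-q(0)=q'(0)\,\theta g\big(U,\ \theta^{-1}(p\cdot e+o(1))_e\big)=q'(0)(G_\infty(J,r)+o(1)).$$
This gives (S4).

(b) The value $Q^\rho_Jq(\xi)$ lies between the left and right limits of $q$ at $\xi+F(\rho)\phi_J(0)/\rho$. Both conditions follow, with $Q_Jq=q(\cdot+K(J))$. Also $\hat G=K(Y',p)$.

(c) The invariance of $K$ gives $\hat G=K(Y,(p,-\theta))$. Dropping the term $-s$ changes the scheme by at most $\ell(\rho)$, so (S5) follows as in (b).

For (S4), put $\sigma=G_\infty(J)+\delta$ and $h(s)=\rho\,q^{-1}(q(\sigma)+s)$ for $|s|\le\ell(\rho)$. By (2.2), $h(0)=\rho\sigma$, $0<h'\le\eta$ and $|h''|\le\eta$. Therefore
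$$\psi(y,s):=\phi_{J'}(y)-h(s)\le\phi_{J'}(y)-h'(0)s+\tfrac12\eta s^2-\rho\sigma.$$
Consistency of $F$ gives $F(\rho)\psi(0)<0$ for small $\eta$. So every $D\in\mathcal D_\rho$ contains a point where $\psi<0$, that is, where $q(\phi_{J'}(y)/\rho)-s<q(\sigma)$. This is the upper bound in (S4). The lower bound is symmetric.

(d) Let $\underline q$ and $\bar q$ be the infimum and supremum of $Q^{2,\rho}_{J\phi_{J'}(y)}q$ over $|y|\le\ell_1(\rho)$. By (S1),
$$Q^{1,\rho}_{J'}\underline q\le Q^\rho_{J'}q\le Q^{1,\rho}_{J'}\bar q.$$
This gives (S5) with $Q_J=Q^1_JQ^2_J$.

If $q$ is slow, (S4) for $S_2$ gives $\bar q\le q(\cdot+G_{2,\infty}(J,r)+\delta)$ on the interval where $q$ lies in a small fixed neighbourhood of $r$. The maximum of these two profiles is therefore slow on that interval. Applying (S4) for $S_1$ to it gives the upper bound with error $2\delta$. The lower bound is symmetric.

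(e) Take $Q_Jq=\Phi(Q^1_Jq,\dots,Q^m_Jq)$. For (S4), use (3.2) and linearize $\Phi$ at $q(0)\mathbf 1$. □

The theorem of the Introduction follows from (a), (c) and (d), on letting $T\to\infty$ through the integers. The bound on $H$ in (0.2) gives (G3). It also gives (S2), because the scheme maps a constant $c$ to $c+\rho H(0,c)$.

**Example 2** (*Shocks driven by curvature*). Let $N\ge2$, let $K$ be given by (3.1), and let $b:\mathbb R\to(0,1)$ be continuous and strictly decreasing. Consider

$$u_t=b(u)\,K(D^2u,Du). \tag{3.3}$$

Let $F(\rho)$ be the median filter. For any increasing $C^1$ diffeomorphism $h$ of $\mathbb R$, let $h_b'=bh'$ and define $S(\rho)$ by

$$h(S(\rho)u)=h(u)+h_b(F(\rho)u)-h_b(u).$$

By Theorem 3.1(e), this scheme is regular and consistent with (3.3), whatever $h$ is. It preserves constants, so Theorem 2.1 applies. Put

$$\bar b(\alpha,\beta)=\frac{h_b(\beta)-h_b(\alpha)}{h(\beta)-h(\alpha)},\qquad V(J,\alpha,\beta)=\bar b(\alpha,\beta)K(J).$$

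**Theorem 3.2.** *The relaxed limits of this scheme are admissible for the continuous jump law $V$. Different choices of $h$ give different limits for some smooth data.*

**Proof.** We have $h(Q_Jq)=h(q)+h_b(q(\cdot+K(J)))-h_b(q)$. Integrating over $\mathbb R$ shows that an upper wave from $A$ to $B$ has speed at least $V(J,A,B)$, and a lower wave has speed at most $V(J,A,B)$.

If $K(J)\le0$, then $V$ is nondecreasing in both states, so $V^-\le V\le V^+$. Proposition 2.3 with $k\to0$ turns both inequalities into equalities. If $K(J)>0$, then (2.4) gives $V^+\le V\le V^-$. This proves the first assertion.

For $A<B$ put $c=\bar b(A,B)$ and $\psi=R^2-2(N-1)ct-|x|^2$. Then $\psi_t=cK(J\psi)<0$. Consider the function equal to $B$ on $\{\psi\ge0\}$ and to $A$ elsewhere, before the ball disappears.

At an upper test with function $\phi$ we have $\beta=B$ and $\alpha>A$. For some $\mu>0$ we also have $\phi_t=\mu\psi_t$ and $K(J\phi)\ge\mu K(J\psi)$. So $\phi_t\le c'K(J\phi)$ for every $c'\in[0,c]$. Taking $c'=\bar b(\alpha,B)$ gives the jump condition. Taking $c'=b(B)$ gives the viscosity inequality in the same way; tests with $D\phi=0$ have $\phi_t=0$. Thus this function is an admissible subsolution. Symmetrically, its lsc envelope is an admissible supersolution.

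Now let $u_0$ be smooth, with $0\le u_0\le1$, $u_0=1$ for $|x|\le1$ and $u_0=0$ for $|x|\ge1+\varepsilon$. Apply Theorem 1.1 to the functions just constructed, with slightly shifted states and radii. For the data $u_0+k$ and $t<1/(2N-2)$, the scheme converges to

$$1+k\ \text{ where }|x|^2<1-2(N-1)ct,\qquad k\ \text{ where }|x|^2>(1+\varepsilon)^2-2(N-1)ct,$$

with $c=\bar b(k,1+k)$. Take two functions $h$ with different values of $\bar b(0,1)$, and then $\varepsilon$ small. The two limits differ on an open set, for all $k$ near $0$. □

In particular, (3.3) lacks the comparison principle required in [3]. Moreover, a scheme that uses one of these functions $h$ for rational $\rho$ and the other for irrational $\rho$ satisfies (S1)–(S4), and it diverges for a whole interval of $k$.

**Example 3** (*An exceptional datum*). Let $N=1$ and $h=8\rho$. Let $a$ and $\chi$ be the truncations of the identity to $[0,2]$ and $[-2,2]$, and put

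$$S(\rho)u(x)=u(x)+\tfrac18\,a(u(x))\,\chi(u(x-h)-u(x)).$$

This scheme is monotone, has the form (0.3), and satisfies all our assumptions with $G=-a(r)p$. For values in $[0,2]$ it is the nonconservative upwind scheme for Burgers' equation.

**Theorem 3.3.** *If $u_0(x)=\min(|x|,1)$ and $T>8$, then $0\in E$.*

**Proof.** Start from $u_0-\sqrt\rho$. The values on $|x|\le\sqrt\rho$ never change, and the datum is nondecreasing for $x\ge0$. Once $h<\sqrt\rho$, induction gives $u^\rho(x,t)\le x$ for $x\ge0$.

Now start from $u_0+\sqrt\rho$. Fix $x\in(0,1)$, let $u_j^n=u^\rho(x+jh,n\rho)$, and put $d_j=u^n_{j-1}-u^n_j$. Then $u_j^{n+1}=u_j^n(1+d_j/8)$ and $|d_j|\le1$. By Harten's lemma [13] the total variation does not increase, so $\sum_j|d_j|\le2$. The values to the left of $-1$ remain equal to $1+\sqrt\rho$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,

$$h\sum_{j\le0}\log\frac{u_j^{n+1}}{u_j^n}\ \ge\ \rho\Big(\frac34-u^\rho(x,n\rho)\Big).$$

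Sum over $n\rho<8$. Because $u^\rho\le1+\sqrt\rho$, the left side adds up to at most $\int_{-1}^1\log(1/|y|)\,dy+o(1)=2+o(1)$. Hence $\int_0^8u^\rho(x,t)\,dt\ge4-o(1)$.

For the first family of data the same integral is at most $8x$. The two families therefore cannot have a common limit almost everywhere on $(0,\frac12)\times(0,8)$, although both sets of data converge uniformly to $u_0$. □

## References

[1] G. Barles and C. Georgelin, A simple proof of convergence for an approximation scheme for computing motions by mean curvature, *SIAM J. Numer. Anal. 32* (1995) 484–500.

[2] G. Barles, H.M. Soner and P.E. Souganidis, Front propagation and phase field theory, *SIAM J. Control Optim. 31* (1993) 439–469.

[3] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal. 4* (1991) 271–283.

[4] G. Barles and P.E. Souganidis, A new approach to front propagation problems: theory and applications, *Arch. Rational Mech. Anal. 141* (1998) 237–296.

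[5] A. Basti and F. Camilli, Convergence of nonmonotone schemes to viscosity solutions via local comparison, arXiv:2611.29522.

[6] S. Chatterjee and P.E. Souganidis, Convergence of deterministic growth models, arXiv:2108.00538.

[7] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc. 27* (1992) 1–67.

[8] M.G. Crandall and A. Majda, Monotone difference approximations for scalar conservation laws, *Math. Comp. 34* (1980) 1–21.

[9] L.C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, *Proc. Roy. Soc. Edinburgh A 111* (1989) 359–375.

[10] Y. Giga, Viscosity solutions with shocks, *Comm. Pure Appl. Math. 55* (2002) 431–480.

[11] T. Giletti and L. Rossi, Pulsating solutions for multidimensional bistable and multistable equations, arXiv:1901.07256.

[12] J. Goodman, A. Kurganov and P. Rosenau, Breakdown in Burgers-type equations with saturating dissipation fluxes, *Nonlinearity 12* (1999) 247–268.

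[13] A. Harten, High resolution schemes for hyperbolic conservation laws, *J. Comput. Phys. 49* (1983) 357–393.

[14] T.Y. Hou and P.G. LeFloch, Why nonconservative schemes converge to wrong solutions: error analysis, *Math. Comp. 62* (1994) 497–530.

[15] H. Ishii, G.E. Pires and P.E. Souganidis, Threshold dynamics type approximation schemes for propagating fronts, *J. Math. Soc. Japan 51* (1999) 267–308.

[16] I.C. Kim, Uniqueness and existence results on the Hele-Shaw and the Stefan problems, *Arch. Rational Mech. Anal. 168* (2003) 299–328.

[17] Y.-H.R. Tsai, Y. Giga and S. Osher, A level set approach for computing discontinuous solutions of Hamilton–Jacobi equations, *Math. Comp. 72* (2003) 159–181.

[18] H.F. Weinberger, Long-time behavior of a class of biological models, *SIAM J. Math. Anal. 13* (1982) 353–396.
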